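# Minimax goodness-of-fit tests for exchangeable bipartite networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe one row-column exchangeable matrix with entries in $[0,1]$ and $N$ rows and columns in total. We test whether its graphon has product form, against $\alpha$-Hölder alternatives separated in $L^2$. We find the minimax separation rate for every $\alpha>0$, logarithmic factors included. It has four regimes, with transitions at $\alpha=1/8$, $1/4$ and $1$, and one test attains it without knowing $\alpha$. For $\alpha>1/4$, the same rate holds for general null models with finite-dimensional latent traits and a Lipschitz link, including block models. In that range, motif counts and other low-degree polynomials miss the optimal rate by a power of $N$.

**Keywords.** bipartite networks, row-column exchangeability, graphon, goodness of fit, minimax testing, $U$-statistics

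## 1 Introduction

A network model says which features of the nodes account for their interactions. A common baseline gives each node a propensity to interact and no preference among its partners. Many tests of this baseline are available. To compare them, or to interpret a failure to reject, one needs to know the smallest departure that any test could detect.

**RCE matrices and product form.** Let $Y$ be a dissociated row-column exchangeable (RCE) matrix with entries in $[0,1]$. It has an Aldous–Hoover–Kallenberg (AHK) representation $Y_{ij}=\phi(\xi_i,\eta_j,\zeta_{ij})$ with independent, unobserved uniform variables [12, Corollary 7.23]. Its graphon, density and marginals are
$$w(x,y)=\int\phi(x,y,z)\,dz,\qquad \lambda=\iint w,\qquad a=\int w(\cdot,y)\,dy,\qquad b=\int w(x,\cdot)\,dx .$$
The baseline says that $w$ is a product of a row function and a column function. We measure the departure from it by
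$$\delta(w)=\|\Delta\|_2^2,\qquad \Delta=\lambda w-a\otimes b .$$

Le Minh, Donnet, Massol and Robin [16] introduced the normalized version $d=\delta/\lambda^4$ and estimated it by $U$-statistics for Poisson networks. Their estimator uses the fact that $Y_{ij}(Y_{ij}-1)$ has conditional mean $w(\xi_i,\eta_j)^2$. Binary entries satisfy no such identity. Fine structure in $w$ is then confounded with noise, and what can be detected depends on the regularity of $w$.

**Goodness-of-fit tests for networks.** Existing procedures mostly use motif counts [6, 19], signed cycles [11] or extreme eigenvalues [17]. Le Minh [15] recently calibrated the Poisson statistic under the null, and gave a cycle statistic with the correct level for general entries. The optimality results we know concern block and low-rank alternatives. Signed quadrilaterals are optimal against degree-corrected models with a fixed number of communities [11]. For a large fixed number $K$ of blocks, exhaustive search passes the spectral threshold and the detection threshold involves $\log K$ [1, 2]. Related gaps occur in the recovery of high-dimensional clusters [5].

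**Minimax rates.** For an $\alpha$-Hölder graphon, the connection probabilities can be estimated with optimal squared error $N^{-2\alpha/(\alpha+1)}+\log N/N$ [7, 13], and low-degree limits to this estimation are given in [18]. Minimax testing is classical for a signal in white noise [8]. With $N^2$ observations in two dimensions, the squared separation rate is $N^{-4\alpha/(2\alpha+1)}$, and adaptation to $\alpha$ costs an iterated logarithm [21]. To our knowledge, the testing rate with latent positions has not been determined.

**Contribution.** We show that the smallest detectable value of $\delta(w)$ has the following order.

| Smoothness | Rate $t_N$ | Attained by |
|---|---|---|
| $0<\alpha<1/8$ | $N^{-4\alpha}$ | twin rows |
| $1/8\le\alpha<1/4$ | $(\log N/N)^{1/2}$ | twin rows |
| $\alpha=1/4$ | $N^{-1/2}$ | four-cycles |
| $1/4<\alpha<1$ | $(\log N/N^3)^{\alpha/(2\alpha+1)}$ | lack of fit |
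| $\alpha\ge1$ | $\log N/N$ | lack of fit |

For $\alpha>1/4$, we extend this result to general latent trait models. We also show that polynomials of bounded degree, which include the $U$-statistics of [16] on binary networks, stop at the slower rate $N^{-4\alpha/(4\alpha+1)}$.

**Outline.** Section 2 states the results. Section 3 builds the test and Section 4 establishes the lower bounds. Section 5 returns to the estimation of $d$. Technical proofs are in the appendices.

## 2 Separation rates

**Notations.** We observe $m$ rows and $n$ columns, with $m+n=N$ and $m/N\to\rho\in(0,1)$. Put $\Theta_{ij}=w(\xi_i,\eta_j)$ and $Z=Y-\Theta$. Given the row and column variables, the entries of $Z$ are independent, centered and bounded by $1$. Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|$. Constants $c,C$ may change between lines and never depend on $N$ or on the law of $Y$ within the class considered. Bounds in $O_P$ are uniform over that class.

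**Hypotheses.** The class $\mathcal H(\alpha,L)$ consists of the graphons whose partial derivatives of orders $1,\dots,k=\lceil\alpha\rceil-1$ are bounded by $L$, and whose derivatives of order $k$ are $(\alpha-k)$-Hölder with constant $L$ for the $\ell^1$ distance. In particular,
$$|w(x,y)-w(x',y')|\le L(|x-x'|+|y-y'|)^\beta,\qquad \beta=\min(\alpha,1).\tag{1}$$
The risk of a test $\Phi$ at separation $t$ is
$$\mathcal R_N(\Phi,t)=\sup_{\delta(w)=0}\mathbb E[\Phi]+\sup_{w\in\mathcal H(\alpha,L),\ \delta(w)\ge t}\mathbb E[1-\Phi].$$
The suprema run over all $[0,1]$-valued functions $\phi$ with such a graphon. No smoothness is assumed under the null. Throughout, $\gamma\in(0,1)$ is fixed and $t_N$ is given by the table above.

**Theorem 2.1.** *There are tests $\Phi_N$, not depending on $\alpha$ or $L$, with the following property. For all $\alpha,L>0$, there are $c,C>0$ such that*
$$\limsup_N\mathcal R_N(\Phi_N,Ct_N)\le\gamma,\qquad \liminf_N\inf_\Phi\mathcal R_N(\Phi,ct_N)\ge1-\gamma .$$
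*The lower bound already holds for binary networks and the simple null $w\equiv1/2$.*

**Other null models.** A *latent trait model* $\mathcal W_0$ is the set of graphons
$$w_0(x,y)=\kappa(\vartheta,\mathbf a(x),\mathbf b(y)).$$
Here $\kappa$ is a given $[0,1]$-valued Lipschitz function on a product of three compact subsets of Euclidean spaces. The parameter $\vartheta$ and the measurable maps $\mathbf a,\mathbf b$ are arbitrary. Examples are the Erdős–Rényi model, the product model, latent block models with or without degree correction, and Rasch, dot product and latent distance models with bounded traits. Set $\delta_0(w)=\inf_{w_0\in\mathcal W_0}\|w-w_0\|_2^2$.

**Theorem 2.2.** *Suppose that $\kappa$ takes a value in $(0,1)$. Consider the null $w\in\mathcal W_0$ and the alternatives $w\in\mathcal H(\alpha,L)$ with $\delta_0(w)\ge t$. Then the upper bound of Theorem 2.1 holds for every $\alpha>1/4$, and the lower bound holds for every $\alpha>0$.*

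**Polynomial statistics.** On a binary network, a $U$-statistic with a $p\times q$ kernel is a polynomial of degree at most $pq$ in the entries. Let $\mathbb E_0$ and $\mathbb V_0$ refer to the binary network with $w\equiv1/2$.

**Theorem 2.3.** *Let $\alpha\ge1/4$ and $t_N^\circ=N^{-4\alpha/(4\alpha+1)}$. There are $c,C>0$ such that:*

1. *Thresholding a polynomial of degree $8$ gives a test of product form with asymptotic risk at most $\gamma$ at separation $Ct_N^\circ$.*
2. *For every $D\ge1$, there is a mixture $\bar{\mathbb P}$ of binary laws with $w\in\mathcal H(\alpha,L)$ and $\delta(w)\ge cD^{-4}t_N^\circ$ under which every polynomial $T$ of degree at most $D$ satisfies*
$$|\bar{\mathbb E}[T]-\mathbb E_0[T]|\le\gamma\,\mathbb V_0[T]^{1/2}.$$

*Remark 1.* For $\alpha>1/4$, the ratio $t_N^\circ/t_N$ grows polynomially, so the gap persists for polylogarithmic $D$. For Lipschitz graphons the two rates are $N^{-4/5}$ and $\log N/N$. Such a bound is the usual evidence for computational hardness [14], though not a proof of it. For $\alpha\le1/4$, the optimal rate is attained in polynomial time.

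*Remark 2.* For $\alpha\ge1$, detecting a departure is as hard as estimating all the connection probabilities. Small values of $\alpha$ also arise naturally: a Lipschitz graphon with latent positions in $[0,1]^k$ has a $1/k$-Hölder version on $[0,1]$ [10].

## 3 Construction of the test

The test combines three statistics. The lemmas and the last two propositions of this section are proved in Appendix A.

### 3.1 Lack of fit without replicates

In regression, one can test a model by comparing its residuals with the variation among near replicates [4]. Here the positions are hidden, so we search over all ways of grouping the nodes.

For $2\le s\le\min(m,n)$, partition the rows and the columns into classes with sizes in $[s,2s)$. Let $\Pi_s$ be the set of resulting partitions of the entries into rectangles. For $\pi\in\Pi_s$, put
$$R_\pi(Y)=\sum_{B\in\pi}\frac{|B|}{|B|-1}\sum_{e\in B}(Y_e-\bar Y_B)^2,\qquad \tau_s=\frac Ns\sqrt{N\log N}+N\log N,$$
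and
$$\widehat S=\min_s\min_{\pi\in\Pi_s}\{R_\pi(Y)+C_0\tau_s\}.$$
Let $\mathcal M_0$ be the set of $m\times n$ matrices $(\kappa(\vartheta,\mathbf a_i,\mathbf b_j))$. The lack-of-fit test rejects when
$$\inf_{M\in\mathcal M_0}\|Y-M\|_F^2>\widehat S .$$

**Proposition 3.1.** *For a suitable absolute constant $C_0$, the level of this test tends to $0$. If $\alpha>1/4$, its type II error is asymptotically at most $\gamma/2$ over $w\in\mathcal H(\alpha,L)$ with $\delta_0(w)\ge Ct_N$.*

The two sides of the comparison are controlled by the following lemmas.

**Lemma 3.2.** *For a suitable $C_0$, $\mathbb P(\widehat S\ge\|Z\|_F^2)\to1$ uniformly over all laws. If $\alpha>1/4$, then $\widehat S=\|Z\|_F^2+O_P(N^2t_N)$ over $\mathcal H(\alpha,L)$.*

**Lemma 3.3.** *Over $\mathcal H(\alpha,L)$,*
$$\inf_{M\in\mathcal M_0}\|Y-M\|_F^2\ge\|Z\|_F^2+\frac{mn}{16}\delta_0(w)-O_P(N^{2-2\beta}+N\log N).$$

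*Proof of Proposition 3.1.* Under the null, $\Theta\in\mathcal M_0$ almost surely. The infimum is therefore at most $\|Z\|_F^2$, and Lemma 3.2 gives the level. For $\alpha>1/4$ we have $N^{-2\beta}+\log N/N=O(t_N)$. By the two lemmas, the infimum minus $\widehat S$ is then at least $mn\,\delta_0(w)/16-O_P(N^2t_N)$. ∎

### 3.2 Twin rows

A rough alternative may show only through a few pairs of rows with very close positions. We look for them with inner products of rows, which are also used to estimate neighborhoods in [9, 24]. With $\bar Y$, $\bar Y_{i\cdot}$ and $\bar Y_{\cdot j}$ the overall, row and column means, set
$$\widehat\Delta_{ij}=\bar Y\,Y_{ij}-\bar Y_{i\cdot}\bar Y_{\cdot j},\qquad \widehat\Gamma_{ii'}=\frac1n\sum_j\widehat\Delta_{ij}\widehat\Delta_{i'j}.$$
The test rejects product form when $\max_{i\ne i'}\widehat\Gamma_{ii'}>C_1\sqrt{\log N/N}$.

**Proposition 3.4.** *For a suitable $C_1=C_1(\rho)$, the level of this test tends to $0$. If $\alpha\le1/2$, its type II error is asymptotically at most $\gamma/2$ over $w\in\mathcal H(\alpha,L)$ with $\delta(w)\ge C\max\{N^{-4\alpha},\sqrt{\log N/N}\}$.*

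### 3.3 Four-cycles

The third statistic is a split-sample version of the signed quadrilateral of [11]. Split the rows into halves $I_1,I_2$ and the columns into halves $J_1,J_2$. Let $\hat a_i$ be the mean of row $i$ over $J_2$, let $\hat b_j$ be the mean of column $j$ over $I_2$, and let $\hat\lambda$ be the mean over $I_2\times J_2$. On $I_1\times J_1$, put $\widetilde Y_{ij}=\hat\lambda Y_{ij}-\hat a_i\hat b_j$. Let $U$ be the $U$-statistic of this matrix with kernel $\widetilde Y_{11}\widetilde Y_{12}\widetilde Y_{21}\widetilde Y_{22}$. The test rejects product form when $U>C_2N^{-2}$.

**Proposition 3.5.** *For a suitable $C_2=C_2(\rho,\gamma)$, the level of this test is asymptotically at most $\gamma/2$. For every $\alpha>0$, so is its type II error over $w\in\mathcal H(\alpha,L)$ with $\delta(w)\ge CN^{-4\alpha/(4\alpha+1)}$.*

*Proof of the upper bounds in Theorems 2.1–2.3.* Proposition 3.1 gives the upper bound of Theorem 2.2, and Proposition 3.5 gives Theorem 2.3(1).

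If $\delta(w)=0$, then $w$ is almost everywhere a product, and its two factors can be rescaled to take values in $[0,1]$. Product form is thus the latent trait model with $\kappa=\mathbf a\mathbf b$. The map $w\mapsto\Delta$ is $4$-Lipschitz in $L^2$ and vanishes on this model, so $\delta\le16\delta_0$.

Let $\Phi_N$ reject when one of the three tests does. Its asymptotic level is at most $\gamma/2$. Its power follows from Proposition 3.4 for $\alpha<1/4$, Proposition 3.5 for $\alpha=1/4$, and Proposition 3.1 for $\alpha>1/4$. ∎

## 4 Lower bounds

### 4.1 A block model with random signs

Draw labels $z_i,\ell_j$ uniformly in $\{1,\dots,K\}$, fair signs $u_i,v_j$, and a $K\times K$ matrix $\omega$ of fair signs, all independently. Given these, draw independent $X_{ij}\in\{-1,1\}$ with means
$$\sqrt t\,u_iv_j\,\omega_{z_i\ell_j},\qquad 0\le t\le1 .$$
Let $\mathbb P_{K,t}$ be the law of $X$. Thus $\mathbb P_{K,0}$ is uniform. The next two results are proved in Appendix B.

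**Proposition 4.1.** *Fix $\nu\in(0,1/4]$. For $c>0$ small enough, $\limsup_N\mathrm{TV}(\mathbb P_{K,t},\mathbb P_{K,0})\le\gamma$ in each of the following cases:*

- *(a) $K\ge N^2/\gamma$;*
- *(b) $K=\lceil N^{1+\nu}\rceil$ and $t^2\le c\log N/N$;*
- *(c) $K=N$ and $t^2\le c/N$;*
- *(d) $N^{1/2+\nu}\le K\le N^{1-\nu}$ and $t^2\le cK^2\log N/N^3$;*
- *(e) $K=\lceil N^\nu\rceil$ and $t\le c\log N/N$.*

For a set $S$ of entries, write $X^S=\prod_{e\in S}X_e$.

**Lemma 4.2.** *If $K\le N$ and $t=\theta\sqrt K/N$, then*
$$\sum_{1\le|S|\le D}\mathbb E_{K,t}[X^S]^2\le\sum_{k=1}^Dk(\theta D^4)^k .$$

### 4.2 From blocks to smooth graphons

Fix $p_0\in(0,1)$ and $q_0=\min(p_0,1-p_0)$. Choose a smooth function $g$ with compact support in $(0,1)$ such that $|g|\le1$, $g(1-x)=-g(x)$ and $g=1$ on $[1/8,3/8]$. Put $g_k(x)=g(Kx-k+1)$ and
$$w_\omega=p_0+q_0\sqrt t\sum_{k,l}\omega_{kl}\,g_k\otimes g_l .$$
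The bumps have disjoint supports, so there is $c_L\in(0,1]$ such that $w_\omega\in\mathcal H(\alpha,L)$ whenever
$$t\le c_LK^{-2\alpha}.\tag{2}$$
Both marginals of $w_\omega$ equal $p_0$, and $\delta(w_\omega)=p_0^2q_0^2\|g\|_2^4\,t$.

Given $X$, draw independent $r_i,r'_j$ distributed as $|g(\xi_1)|$, and then independent entries
$$Y_{ij}\sim\mathcal B(p_0+q_0r_ir'_jX_{ij}).\tag{3}$$
This operation maps $\mathbb P_{K,0}$ to the binary network with $w\equiv p_0$. A uniform position falls in a uniform cell, and the value of the bump there is independent of the cell and distributed as $u_ir_i$. Hence (3) maps $\mathbb P_{K,t}$ to the uniform mixture $\bar{\mathbb P}$ of the binary networks with graphons $w_\omega$.

*Proof of the lower bound in Theorem 2.1.* Take $p_0=1/2$ and $t=c't_N$ with $c'$ small. Condition (2) and one case of Proposition 4.1 hold with the following choices:

- for $\alpha<1/8$, case (a) with $K=\lceil N^2/\gamma\rceil$;
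- for $1/8\le\alpha<1/4$, case (b) with $2\alpha(1+\nu)<1/2$;
- for $\alpha=1/4$, case (c);
- for $1/4<\alpha<1$, case (d) with $K=\lceil(N^3/\log N)^{1/(4\alpha+2)}\rceil$ and $\nu$ small;
- for $\alpha\ge1$, case (e) with $\nu=1/(4\alpha)$.

The operation (3) cannot increase total variation. Every test therefore has risk at least $1-\gamma-o(1)$. ∎

*Proof of the lower bound in Theorem 2.2.* Let $p_0\in(0,1)$ be a value of $\kappa$, so that the constant graphon $p_0$ belongs to $\mathcal W_0$. Keep the same $K$ and $t$, and put $\epsilon=q_0\sqrt t$. It suffices to show that $\delta_0(w_\omega)\ge\epsilon^2/256$ with probability tending to $1$.

Since $\kappa$ is Lipschitz, the $K\times K$ null matrices have an entrywise $\epsilon/2$-net of size $e^{CK\log N}$. Fix a matrix in the net. Each of its entries differs from that of $p_0+\epsilon\omega$ by at least $\epsilon$ with probability at least $1/2$, independently. At least $K^2/4$ entries do so, except with probability $e^{-K^2/8}$. As $K/\log N\to\infty$, a union bound shows that, with probability tending to $1$, the matrix $p_0+\epsilon\omega$ is at squared distance at least $K^2\epsilon^2/16$ from every null matrix.

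For $x,y\in[1/8,3/8]$, restrict the graphons to the grid $((k-1+x)/K,(l-1+y)/K)_{k,l}$. Then $w_\omega$ gives $p_0+\epsilon\omega$, and any $w_0\in\mathcal W_0$ gives a null matrix. Integrating over $x$ and $y$ proves the claim. ∎

*Proof of Theorem 2.3(2).* Take $p_0=1/2$, $K=\lfloor N^{2/(4\alpha+1)}\rfloor\le N$ and $t=c'D^{-4}\sqrt K/N$. For small $c'$, condition (2) holds and the sum in Lemma 4.2 is at most $\gamma^2$. Under (3), $\mathbb E[T(Y)\mid X]$ is a polynomial of degree at most $D$ in $X$, whose null variance is at most $\mathbb V_0[T]$. Expand it in the orthonormal basis $(X^S)$ and apply the Cauchy–Schwarz inequality. ∎

## 5 Estimation of the product distance

The statistic $\widehat S$ can replace the Poisson identity used in [16]. Let $U_1,\dots,U_4$ be the $U$-statistics whose kernels, before symmetrization, are $Y_{11}$, $Y_{11}Y_{12}Y_{22}$, $Y_{11}Y_{12}$ and $Y_{11}Y_{21}$. Put
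$$\widehat d=\frac{\|Y\|_F^2-\widehat S}{mn\,U_1^2}-\frac{2U_2}{U_1^3}+\frac{U_3U_4}{U_1^4}.$$

**Corollary 5.1.** *If $w\in\mathcal H(\alpha,L)$ with $\alpha>1/4$ and $\lambda>0$, then $\sqrt N(\widehat d-d)$ has a centered, possibly degenerate, Gaussian limit. If $\alpha<1/4$, no estimator of $d$ has error $O_P(N^{-1/2})$ uniformly over the binary networks with $w\in\mathcal H(\alpha,L)$ and $\lambda=1/2$.*

*Proof.* We have $\langle\Theta,Z\rangle=O_P(N)$, and $t_N=o(N^{-1/2})$ for $\alpha>1/4$. By Lemma 3.2, $(\|Y\|_F^2-\widehat S)/(mn)$ is within $o_P(N^{-1/2})$ of the $U$-statistic with kernel $\Theta_{11}^2$. By the decomposition of [16, Section 3], each of the five bounded $U$-statistics equals its mean, plus centered i.i.d. averages over the rows and over the columns, plus $O_P(1/N)$. Substituting their means in the formula for $\widehat d$ gives $d$. The central limit theorem and the delta method prove the first claim.

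For $\alpha<1/4$, we have $\sqrt Nt_N\to\infty$. An estimator with uniform error $O_P(N^{-1/2})$ would then separate the hypotheses of Section 4.2 with vanishing risk, which is impossible. ∎

## A Proofs for Section 3

### A.1 Lack of fit

*Proof of Lemma 3.2.* The matrix of the quadratic form $R_\pi$ is $I-A_\pi$, where $A_\pi$ has entry $1/(|B|-1)$ at each pair of distinct elements of a block $B$, and zero elsewhere. Thus
$$\|A_\pi\|\le1,\qquad \|A_\pi\|_F^2\le2mn/s^2,\qquad 0\preceq I-A_\pi\preceq2I,$$
and
$$R_\pi(Y)=\|Z\|_F^2+R_\pi(\Theta)+2\langle(I-A_\pi)\Theta,Z\rangle-\langle Z,A_\pi Z\rangle .$$
Condition on the row and column variables. By Hoeffding's inequality, the third term has absolute value at most $C\sqrt{xR_\pi(\Theta)}\le R_\pi(\Theta)+C'x$, except with probability $2e^{-x}$. The fourth term is centered. By the Hanson–Wright inequality [20], its absolute value is at most $C(\|A_\pi\|_F\sqrt x+\|A_\pi\|x)$, except with probability $2e^{-x}$.

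There are at most $N^{N+1}$ pairs $(s,\pi)$. Taking $x=2N\log N$ gives, with probability tending to $1$ and for all these pairs,
$$\|Z\|_F^2-C_0\tau_s\le R_\pi(Y)\le\|Z\|_F^2+2R_\pi(\Theta)+C_0\tau_s .$$
This proves the first claim.

For the second, sort the rows and the columns by position and group consecutive ones. Uniform order statistics satisfy
$$\mathbb E(\xi_{(i+k)}-\xi_{(i)})^2=\frac{k(k+1)}{(m+1)(m+2)}.$$
Moreover, $R_\pi(\Theta)=\sum_B\frac1{2(|B|-1)}\sum_{e,e'\in B}(\Theta_e-\Theta_{e'})^2$. By (1) and Jensen's inequality, this partition has $\mathbb E[R_\pi(\Theta)]\le CN^2(s/N)^{2\beta}$. Hence
$$N^{-2}(\widehat S-\|Z\|_F^2)=O_P\Big((s/N)^{2\beta}+\frac1s\sqrt{\frac{\log N}N}+\frac{\log N}N\Big).$$
The choice $s=\lceil N(\log N/N^3)^{1/(4\beta+2)}\rceil$ is admissible for large $N$, because $\beta>1/4$. It gives $O_P(t_N)$. ∎

*Proof of Lemma 3.3.* The set $\mathcal M_0$ has an entrywise $N^{-2}$-net of size $e^{CN\log N}$. By Hoeffding's inequality and a union bound, with probability tending to $1$,
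$$2|\langle Z,\Theta-M\rangle|\le\tfrac12\|\Theta-M\|_F^2+CN\log N$$
for all $M$ in the net. Passing to an arbitrary $M\in\mathcal M_0$ changes both sides by $O(1)$. Therefore
$$\|Y-M\|_F^2\ge\|Z\|_F^2+\tfrac12\|\Theta-M\|_F^2-CN\log N\qquad(M\in\mathcal M_0).\tag{4}$$

It remains to compare $\|\Theta-M\|_F^2$ with $\delta_0(w)$. Bisect $[0,1]$ repeatedly, splitting an interval whenever each half $J$ contains at least $m|J|/2$ of the $\xi_i$. Every interval produced contains a point, so the procedure stops. Divide each final interval equally among its points. This defines a map $x\mapsto i(x)$ whose fibers have length at most $2/m$.

By the Chernoff bound, the final interval containing $x$ has length $2^{-k}$ with probability at most $2\exp(-m2^{-k}/16)$. Summing over $k$ gives $\mathbb E|x-\xi_{i(x)}|^2\le C/m^2$. Define $j(y)$ in the same way for the columns.

For $M\in\mathcal M_0$, the graphon $M_{i(x)j(y)}$ belongs to $\mathcal W_0$. Consequently,
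$$\delta_0(w)\le2\iint\big(w(x,y)-\Theta_{i(x)j(y)}\big)^2dx\,dy+\frac8{mn}\|\Theta-M\|_F^2 .$$
The integral does not depend on $M$, and its mean is $O(N^{-2\beta})$ by (1). Combine this with (4). ∎

### A.2 Twin rows

*Proof of Proposition 3.4.* Put $\Gamma(x,x')=\int\Delta(x,y)\Delta(x',y)\,dy$. By Hoeffding's inequality, with probability tending to $1$, all the differences $\bar Y_{i\cdot}-a(\xi_i)$, $\bar Y_{\cdot j}-b(\eta_j)$ and $\bar Y-\lambda$ are $O(\sqrt{\log N/N})$. Given $\xi_i,\xi_{i'}$ with $i\ne i'$, the products
$$(\lambda Y_{ij}-a(\xi_i)b(\eta_j))(\lambda Y_{i'j}-a(\xi_{i'})b(\eta_j))$$
are i.i.d. in $j$, bounded by $1$, and have mean $\Gamma(\xi_i,\xi_{i'})$. A second union bound gives, with probability tending to $1$,
$$\max_{i\ne i'}|\widehat\Gamma_{ii'}-\Gamma(\xi_i,\xi_{i'})|\le C_1\sqrt{\log N/N}.$$
This proves the level. For the power, it suffices to find a pair with $\Gamma(\xi_i,\xi_{i'})\ge\delta/4$.

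We may assume $L\ge1$. Put $h(x)=\|\Delta(x,\cdot)\|_2\le1$, so that $\int h^2=\delta$. We have $\|\Delta(x,\cdot)-\Delta(x',\cdot)\|_2\le2L|x-x'|^\alpha$. Define
$$r(x)=\Big(\frac{h(x)}{4L}\Big)^{1/\alpha}\mathbf 1\{h(x)^2\ge\delta/2\},\qquad \bar r=\max r\le\frac1{16}.$$
If $|x-x'|<r(x)$, then $\Gamma(x,x')\ge h(x)^2/2\ge\delta/4$.

Let $p=\mathbb P(|\xi_1-\xi_2|<r(\xi_1))\ge\int r$. Since $1/(2\alpha)\ge1$, Jensen's inequality gives $p\ge c\delta^{1/(2\alpha)}$. Within distance $2^{-1/\alpha}\bar r$ of a maximizer of $h$, we have $h\ge\frac34\max h$, and hence $h^2\ge\delta/2$. So $p\ge c\bar r^2$ as well.

Let $W$ count the pairs $i\le m/2<i'$ with $|\xi_i-\xi_{i'}|<r(\xi_i)$. Then $\mathbb E[W]\ge cN^2p$. Disjoint pairs are independent. Given that one pair is counted, a pair sharing an index with it is counted with probability at most $2\bar r$. Hence $\mathbb V[W]\le(1+2m\bar r)\mathbb E[W]$, and
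$$\mathbb P(W=0)\le\frac C{N^2p}+\frac C{N\sqrt p}.$$
This is at most $\gamma/2$ when $\delta/N^{-4\alpha}$ is large enough. ∎

### A.3 Four-cycles

*Proof of Proposition 3.5.* Condition on the row, column and entry variables of $I_2\times J_2$. Then $\widetilde Y$ has an AHK representation with i.i.d. row variables $\tilde\xi_i=(\xi_i,(\zeta_{ij})_{j\in J_2})$ and analogous column variables. Its entries are bounded by $1$, and its graphon is $\widetilde\Delta=\hat\lambda w-\hat a\otimes\hat b$.

Regard $\Delta$ as a kernel on the same enlarged spaces, which does not change its singular values. Then $\mathbb E\|\widetilde\Delta-\Delta\|_2^2\le C/N$. The Schatten $4$-norms $\sigma$ of $\Delta$ and $\tilde\sigma$ of $\widetilde\Delta$ therefore satisfy $\tilde\sigma=\sigma+O_P(N^{-1/2})$.

The conditional mean of $U$ is $\tilde\sigma^4$. As in [16], let $\psi^{r,c}$ be the expectation of the kernel given the variables of an $r\times c$ submatrix. Two kernels sharing $r$ rows and $c$ columns have covariance $\mathbb V[\psi^{r,c}]$, and such pairs form a fraction $O(N^{-r-c})$ of all pairs. Put $\widetilde\Gamma=\widetilde\Delta\widetilde\Delta^*$, so that $\|\widetilde\Gamma\|_2^2=\tilde\sigma^4$.

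- The variable $\psi^{1,0}=\|\widetilde\Gamma(\tilde\xi_1,\cdot)\|_2^2$ lies in $[0,\tilde\sigma^2]$ and has mean $\tilde\sigma^4$. Its second moment is at most $\tilde\sigma^6$.
- The variable $\psi^{2,1}=\widetilde Y_{11}\widetilde Y_{21}\widetilde\Gamma(\tilde\xi_1,\tilde\xi_2)$ has second moment at most $\tilde\sigma^4$. By Jensen's inequality, so do $\psi^{2,0}$ and $\psi^{1,1}$.

The same bounds hold with rows and columns exchanged. The conditional variance of $U$ is thus at most $C(\tilde\sigma^6/N+\tilde\sigma^4/N^2+N^{-4})$. Under the null, $U=O_P(N^{-2})$, which fixes $C_2$. By Chebyshev's inequality, the type II error is at most $\gamma/2$ once $N\sigma^2$ exceeds a large constant.

Finally, Taylor polynomials of $w$ in $x$ on $K$ equal intervals approximate $\Delta$ within $CK^{-\alpha}$ by a kernel of rank at most $\lceil\alpha\rceil K+1$. The squared singular values beyond this rank therefore sum to at most $CK^{-2\alpha}$. Applying Cauchy–Schwarz to the others gives
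$$\delta(w)\le C(\sqrt K\sigma^2+K^{-2\alpha}).$$
Take $K=\lceil N^{2/(4\alpha+1)}\rceil$. ∎

## B Proofs for Section 4

We use the conditioned second moment method, as in [1, 2]. Let $\mathcal G$ be an event on the latent variables, and let $\chi^2$ be the divergence of the law of $X$ given $\mathcal G$ from the uniform law. Then
$$\mathrm{TV}(\mathbb P_{K,t},\mathbb P_{K,0})\le\mathbb P(\mathcal G^c)+\tfrac12\sqrt{\chi^2}.\tag{5}$$
Primes denote an independent copy of the latent variables. Unless stated otherwise, both copies are conditioned on $\mathcal G$. Put
$$\varepsilon_i=u_iu'_i,\qquad A=\sum_i\varepsilon_i\,\mathbf e_{z_i}\mathbf e_{z'_i}^T\in\mathbb R^{K\times K}.$$
The event $\mathcal G$ never involves $u$ or $v$, so the $\varepsilon_i$ are independent fair signs.

### B.1 Two second moment bounds

In this subsection, $\mathcal G$ is the intersection of an event on the row labels and an event on the column labels. We assume that $\mathbb P(\mathcal G)\ge1/2$, and that on $\mathcal G$ every label class has size at most $s$, where $s\ge2$. Define
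$$P_{i_1i_2}=u_{i_1}u_{i_2}\mathbf 1\{z_{i_1}=z_{i_2}\},\qquad Q_{j_1j_2}=v_{j_1}v_{j_2}\mathbf 1\{\ell_{j_1}=\ell_{j_2}\},\qquad \Sigma=P\otimes Q,\qquad H=\Sigma-I .$$
Then $0\preceq\Sigma\preceq s^2I$ and $\|H\|\le s^2$. The nonzero eigenvalues of $PP'$ are those of $AA^T$.

Write $\operatorname{Tr}(PP')=m+F$ and $\operatorname{Tr}(QQ')=n+G$. The variables $F$ and $G$ are independent, and
$$\operatorname{Tr}(HH')=(m+F)(n+G)-mn=F(n+G)+mG,\qquad 0\le m+F\le sm,\quad 0\le n+G\le sn .\tag{6}$$

**Lemma B.1.** *If $ts^2\le1/2$, then $1+\chi^2\le\mathbb E[e^\Lambda]$, where*
$$\Lambda=\sum_{r\ge1}\frac{t^{2r}}{2r}\operatorname{Tr}((HH')^r).$$
*For $r\ge2$, we have $|\operatorname{Tr}((HH')^r)|\le s^{4(r-2)}\|HH'\|_F^2$.*

*Proof.* By Parseval's identity, $1+\chi^2=\sum_S\mathbb E[X^S]^2$, where
$$\mathbb E[X^S]=t^{|S|/2}\,\mathbb E\Big[\prod_{(i,j)\in S}u_iv_j\Big]\,\mathbb E\Big[\prod_{(i,j)\in S}\omega_{z_i\ell_j}\Big].$$
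Both expectations are nonnegative. The second can only increase if $\omega$ is replaced by a standard Gaussian matrix $\tilde\omega$.

Let $\widetilde X_{ij}$ be $\sqrt t\,u_iv_j\tilde\omega_{z_i\ell_j}$ plus independent $\mathcal N(0,1-t)$ noise. Then $0\le\mathbb E[X^S]\le\mathbb E[\widetilde X^S]$. The monomials $x^S$ are orthonormal under the standard Gaussian law. By Bessel's inequality, $1+\chi^2$ is at most the second moment of the likelihood ratio of $\widetilde X$ with respect to that law.

Given the labels and the signs $u,v$, the law of $\widetilde X$ is $\mathcal N(0,I+tH)$. A Gaussian integral, familiar from covariance testing [3], shows that two such likelihood ratios have inner product $\det(I-t^2HH')^{-1/2}$. Expanding the logarithm gives $\Lambda$. The last claim follows from $\|HH'\|\le s^4$. ∎

**Lemma B.2.** *If $\theta\ge0$ and $Ne^{2\theta s}\le K^2$, then*
$$\mathbb E[e^{\theta F}]\le\exp(12\,\theta^2e^{4\theta}N^2/K^2),$$
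*and the same bound holds for $G$.*

*Proof.* For a cell $k\in\{1,\dots,K\}^2$, let $N_k$ count the rows with $(z_i,z'_i)=k$. Then $F=\sum_k(A_k^2-N_k)$. Given the labels, the $A_k$ are independent sums of $N_k\le s$ fair signs.

For a sum $S_r$ of $r$ fair signs, put $f(r)=\mathbb E[e^{\theta(S_r^2-r)}]-1\ge0$ if $r\le s$, and $f(r)=0$ otherwise. We have $f(0)=f(1)=0$. Use $e^x\le1+x+x^2e^{x_+}/2$ and $\mathbb V[S_r^2]=2r(r-1)$ to get, for $2\le r\le s$,
$$f(r)\le\theta^2r(r-1)e^{\theta r^2}\le\theta^2r(r-1)e^{4\theta}e^{2\theta s(r-2)} .$$

Put $\mu=N/K^2$. Without conditioning, given distinct cells have counts $r_1,r_2,\dots$ with probability at most $\prod_j\mu^{r_j}/r_j!$. Expanding the product, the unconditioned mean of $\prod_k(1+f(N_k))$ is at most $e^x$, where
$$x=K^2\sum_rf(r)\frac{\mu^r}{r!}\le K^2\mu^2\theta^2e^{4\theta}\exp(\mu e^{2\theta s})\le3\theta^2e^{4\theta}N^2/K^2 .$$
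The product is at least $1$, and the conditioning event for the two copies has probability at least $1/4$. Hence $\mathbb E[e^{\theta F}]\le1+4(e^x-1)\le e^{4x}$. ∎

### B.2 Proof of Proposition 4.1

**Case (a).** With probability at least $1-N^2/K$, the row labels are distinct and so are the column labels. Each entry then uses a different sign of $\omega$, so $X$ is exactly uniform.

**Cases (b) and (c).** Take $s=\lceil2/\nu\rceil$ in (b) and $s=\lceil\log N\rceil$ in (c). Some class has more than $s$ elements with probability at most $2K(N/K)^{s+1}/(s+1)!$, which tends to $0$.

Consider the sum of the fourth powers of the class sizes, over the classes with at least two elements. Since $K\ge N$, its mean is $O(N^2/K)$. Let $\mathcal G$ require that all classes have size at most $s$ and that this sum is at most $C_\gamma N^2/K$, for both rows and columns. By Markov's inequality, we can arrange $\mathbb P(\mathcal G^c)\le\gamma/2$. Also $ts^2\to0$, so Lemma B.1 applies.

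The matrix $H$ is block diagonal. A block of size $k$ has eigenvalue $k-1$ once and eigenvalue $-1$ with multiplicity $k-1$. It contributes at most $k^4\mathbf 1\{k\ge2\}$ to $\operatorname{Tr}(H^4)$, and $k$ is the product of a row class size and a column class size. Thus $\operatorname{Tr}(H^4)\le CN^3/K$. By Cauchy–Schwarz, $\|HH'\|_F^2=\operatorname{Tr}(H^2H'^2)\le CN^3/K$. The terms $r\ge2$ of $\Lambda$ therefore sum to at most $Ct^4N^3/K$. This is $o(1)$ in (b) and at most $Cc^2$ in (c).

On $\mathcal G$, $|G|$ is at most the number of ordered pairs of distinct columns with equal labels, so $0\le n+G\le CN$. Use (6) for the term $r=1$. Apply Lemma B.2 first to $F$, given the columns, and then to $G$. Both applications have $\theta\le Ct^2N$, and the condition $Ne^{2\theta s}\le K^2$ holds for small $c$. The resulting factor is $\exp(O(N^{Cc-2\nu}\log^2N))$ in (b) and at most $\exp(Cc^2)$ in (c). For small $c$, (5) gives the claim.

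**Case (d).** Take $s=2N/K$, and let $\mathcal G$ require that all classes have size at most $s$. By the Chernoff bound, $\mathbb P(\mathcal G)\to1$. The assumptions give
$$s\ge N^\nu,\qquad t^2Ns^2\le4c\log N,\qquad t^2s^4=O(N^{-2\nu}\log N).\tag{7}$$
Lemma B.2 applies with $\theta_0=\nu\log N/s$ and gives
$$\mathbb E[e^{\theta_0F}]+\mathbb E[e^{\theta_0G}]\le e^{C\log^2N}.\tag{8}$$
We first bound $\mathbb E[e^{2\Lambda}]$, and then show that $\Lambda$ is small outside a very unlikely event.

Put $V=\operatorname{Tr}(\Sigma\Sigma')+mn=\operatorname{Tr}(HH')+2mn$. Write $HH'=\Sigma\Sigma'+B$ with $B=I-\Sigma-\Sigma'$. We have $\|B\|_F^2\le9s^2mn$ and $\|\Sigma\Sigma'\|_F^2\le s^4\operatorname{Tr}(\Sigma\Sigma')$, so $\|HH'\|_F^2\le Cs^4V$. By Lemma B.1, (6) and (7), for large $N$,
$$\Lambda\le\frac{t^2}2\operatorname{Tr}(HH')+Ct^4s^4V\le t^2sN(F_++G_+)+C\log^2N .$$
If $c\le\nu/8$, then $2t^2sN\le\theta_0$. By (8) and independence,
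$$\mathbb E[e^{2\Lambda}]\le e^{C\log^2N}.\tag{9}$$

Let $\mathcal E=\{F\le s^{3/2},\ G\le s^{3/2},\ \|A\|\le s^{3/4}\}$. For fixed $K\times K$ matrices $B_i$ with $\|\sum B_iB_i^T\|\le s$ and $\|\sum B_i^TB_i\|\le s$, [22, Theorem 1.5] gives
$$\mathbb P\Big(\Big\|\sum_i\varepsilon_iB_i\Big\|>x\Big)\le2Ke^{-x^2/(2s)}.$$
This applies to $A$ given the labels. Together with (8) and Markov's inequality, it gives $\mathbb P(\mathcal E^c)\le e^{-\sqrt s/3}$ for large $N$.

On $\mathcal E$ we have $V\le CN^2$, and we bound the terms of $\Lambda$ as follows.

- By (6), the term $r=1$ is at most $t^2Ns^{3/2}=O(s^{-1/2}\log N)$.
- The eigenvalues of $\Sigma\Sigma'=PP'\otimes QQ'$ lie in $[0,s^2\|A\|^2]$, so $\operatorname{Tr}((\Sigma\Sigma')^2)\le s^{7/2}V$. Also $\operatorname{Tr}(\Sigma\Sigma'B)\le V$, because $\operatorname{Tr}(\Sigma^2\Sigma')$ and $\operatorname{Tr}(\Sigma\Sigma'^2)$ are nonnegative. Finally $\operatorname{Tr}(B^2)\le9s^2V$. The term $r=2$ is therefore at most $Ct^4s^{7/2}N^2=O(s^{-1/2}\log^2N)$.
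- The terms $r\ge3$ sum to at most $Ct^6s^8N^2=O(N^{-2\nu}\log^3N)$.

Thus $\Lambda\le o(1)$ on $\mathcal E$. By (9) and Cauchy–Schwarz,
$$1+\chi^2\le e^{o(1)}+\exp(C\log^2N-\sqrt s/6)\longrightarrow1 .$$

**Case (e).** Here the blocks are too large for Lemma B.1. Let $\mathcal G$ require that the row classes have size at most $2N/K$ and that $\|\omega\|\le C\sqrt K$. Its probability tends to $1$, by the Chernoff bound and [23, Theorem 4.4.5]. We have
$$1+\chi^2=\mathbb E\prod_{i,j}\big(1+t\,\varepsilon_iv_jv'_j\,\omega_{z_i\ell_j}\omega'_{z'_i\ell'_j}\big).$$
Put $t_1=\operatorname{artanh}t$, so that $1\pm t=\sqrt{1-t^2}\,e^{\pm t_1}$. Let $\Xi=\omega^TA\omega'$. The column variables are i.i.d., and integrating over them gives
$$1+\chi^2=\mathbb E\Big[\Big((1-t^2)^{m/2}K^{-2}\sum_{k,l}\cosh(t_1\Xi_{kl})\Big)^n\Big].$$
Set $W=K^{-2}\|\Xi\|_F^2$ and $\Xi_*=\max|\Xi_{kl}|\le m$. Since $\cosh x\le1+\frac{x^2}2\cosh x$,
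$$1+\chi^2\le\mathbb E[e^{\Lambda_1}],\qquad \Lambda_1=\frac n2\big(t_1^2W\cosh(t_1\Xi_*)-mt^2\big).$$

Given the labels and $\omega,\omega'$, the variable $W$ is a nonnegative quadratic form in $\varepsilon$ with trace $m$. For every real vector $\varepsilon$, we have $W\le C\|A\|_F^2\le C(N/K)|\varepsilon|^2$. So the form has norm at most $b_N=CN/K$.

The moment generating function of such a form is at most that of its Gaussian analogue. To see this, linearize the square with a Gaussian vector and use $\cosh x\le e^{x^2/2}$. Hence
$$\mathbb E[e^{\theta W}]\le\exp(\theta m+2\theta^2b_Nm)\qquad(0\le\theta b_N\le1/4).\tag{10}$$

Take $c<\nu/6$. For large $N$ we have $\cosh(t_1m)\le N^{2c}$, so $2\Lambda_1\le N^{3c-1}W$. By (10), $\mathbb E[e^{2\Lambda_1}]\le\exp(2N^{3c})$.

Next, (10) with $\theta=K^{-1/4}/(4b_N)$ gives
$$\mathbb P\big(W>m(1+K^{-1/4})\big)\le e^{-c'\sqrt K}.$$
Each $\Xi_{kl}$ is a sum of $m$ fair signs, so $\mathbb P(\Xi_*>N^{3/4})\le2K^2e^{-\sqrt N/2}$. Outside these two events,
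$$\Lambda_1\le C\log^2N\,\big(K^{-1/4}+N^{-1/2}\log^2N\big)=o(1).$$
Since $3c<\nu/2$, Cauchy–Schwarz gives $\chi^2\to0$, as in case (d). ∎

### B.3 Proof of Lemma 4.2

View $S$ as a bipartite graph with $k$ edges and $v$ non-isolated vertices. Averaging over the row and column signs shows that $\mathbb E_{K,t}[X^S]=0$ unless all degrees are even. In that case $v\le k$ and $\mathbb E_{K,t}[X^S]=t^{k/2}p(S)$, where $p(S)$ is the probability that each pair of labels carries an even number of edges.

Call a vertex *single* if no other vertex of $S$ on its side has the same label. On the event defining $p(S)$, no edge joins two single vertices. Each has degree at least $2$, so there are at most $k/2$ of them. The labels therefore partition the vertices into at most $v/2+k/4$ classes. Each such partition has probability at most $K^{-(v/2-k/4)}$, and there are at most $v^v$ partitions. Thus
$$p(S)^2\le v^{2v}K^{k/2-v}.$$

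There are at most $N^vv^{2k}$ sets $S$ with these values of $v$ and $k$. Their total contribution is at most
$$N^vv^{2k+2v}\Big(\frac{\theta\sqrt K}N\Big)^kK^{k/2-v}=v^{2k+2v}\theta^k\Big(\frac KN\Big)^{k-v}\le(\theta D^4)^k .$$
Summing over $v\le k\le D$ completes the proof. ∎
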